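# Multi-layered Network Exploration on Unweighted Graphs: From Lower Bounds to Gap-Free Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multi-layered network exploration (MuLaNE), a learner repeatedly divides $B$ random walk steps among $m$ unknown layers and collects the weight of the distinct nodes visited. Published regret bounds either depend on inverse reward gaps or grow as $\sqrt T$. We determine how far they can be improved when edges are unweighted and each walker has a fixed starting node, which is the setting of the main experiments in the original paper. Suppose each layer has at most $E$ edges, with $E$ at least a constant multiple of $B$. For undirected layers and $T\ge mE/\sqrt B$, the minimax regret is $\tilde\Theta(mB^{3/4}\sqrt E)$. For directed layers and $T\ge mE$, it is $\tilde\Theta(mB\sqrt E)$. Both rates hold with or without overlap, and the horizon enters only through logarithms. The undirected lower bound hides bits in a two-sheeted cover of a flower-shaped graph. The upper bound rests on an estimator whose error after $t$ walks decays as $1/t$ up to logarithmic factors, even while parts of the graph remain unseen.

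## 1 Introduction

A user who searches several peer-to-peer or social networks by random walks must decide how long to stay in each. Liu et al. (2021) formalized this as the MuLaNE problem and studied how to learn the best allocation over $T$ rounds. On a network with $N$ nodes, their regret bound is a sum of terms $O(mN\ln T/\Delta)$ over $mNB$ base arms, where $\Delta$ is a reward gap. Its gap-free form has leading term $O(mN\sqrt{BT\ln T})$, which they improve to $O(B\sqrt{mT\ln T})$ for non-overlapping layers. They leave open how much these bounds can be tightened.

With arbitrary edge weights, a single step can simulate a coin of any bias, so $\sqrt T$ regret is unavoidable as in ordinary bandits. Many networks, however, have no edge weights. The main experiments of Liu et al. use undirected layers, unit edge weights and fixed starting nodes. In such a network, the transition law at a node is known exactly once all its edges have been seen.

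Charging one wasted round for each edge to be discovered suggests a total regret of about $mBE$. We show that the true cost is proportional to $\sqrt E$. We also show that undirected layers are cheaper to learn than directed ones by a factor of $B^{1/4}$, and by no more, up to logarithms.

**Table 1: Minimax regret on unweighted networks with fixed starts.**

| Layers | Horizon | Lower bound (non-overlapping) | Upper bound (any overlap) |
|---|---|---|---|
| Undirected | $T\ge mE/\sqrt B$ | $\Omega(mB^{3/4}\sqrt E)$ | $\tilde O(mB^{3/4}\sqrt E)$ |
| Directed | $T\ge mE$ | $\Omega(mB\sqrt E)$ | $\tilde O(mB\sqrt E)$ |

This paper makes three contributions. (1) We construct networks that force the lower bounds in Table 1, and show that logarithmic growth in $T$ is also necessary. (2) We estimate the coverage of a walk at rate $1/t$ from trajectories alone. (3) We give an online algorithm that matches the lower bounds up to logarithmic factors. Complete proofs appear in the supplementary material.

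### 1.1 Related Work

The sharpest published MuLaNE bound we know of is due to Liu et al. (2022). Their variance-aware algorithm replaces the coefficient $mN$ by $O(N\log(mN))$, but keeps the inverse gaps and the sum over base arms. Chen et al. (2018) treat disjoint complete graphs. Merlis and Mannor (2020) prove lower bounds for combinatorial bandits, including probabilistic coverage, and Bachoc et al. (2025) study budget allocation with censored feedback. The worst-case rates in these last two papers are of order $\sqrt T$. By Theorem 4, no such lower bound can hold for all horizons in our setting.

Our estimator borrows the notion of known states from Kearns and Singh (2002) and the stack representation of a Markov chain from Diaconis and Fulton (1991). Assembling artificial trajectories from stored samples follows Fonteneau et al. (2010) and Mandel et al. (2016). Grünewälder and Obermayer (2011) and Cheikhi and Russo (2023) study how Markov structure reduces the variance of value estimates for general transition probabilities, where the rate remains $t^{-1/2}$.

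Lemma 2 is a standard type of Green function estimate (cf. Barnes and Feige, 1996; Ben-Hamou et al., 2017). Lemma 3 adapts the entropy method of Benjamini et al. (2015, Theorem 8) to the visited set. Choosing an exploration design by the minimax theorem follows Dudík et al. (2011), and averaging over a planted arm follows Auer et al. (2002).

Section 2 fixes the model, and Section 3 reduces it to single layers. Section 4 gives the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2 Problem Settings

**Basic Notations.** The node set is $\mathcal V$, with weights $\sigma_u\in[0,1]$. Each of the $m\ge2$ layers is an unweighted simple graph on a subset of $\mathcal V$, with at most $E$ edges and a fixed starting node. Within a layer, $d_x\ge1$ is the out-degree of $x$ and $P$ is the transition matrix of the simple random walk. We assume $2\le B\le E$ and write

$$
\Lambda=\begin{cases}B^{3/4}\sqrt E&\text{for undirected layers,}\\ B\sqrt E&\text{for directed layers.}\end{cases}
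$$

The letters $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\ln(mET)$.

**Exploration Rule and Reward.** An allocation is an element of $\mathcal F=\{\boldsymbol k\in\mathbb Z_{\ge0}^m:\sum_ik_i\le B\}$. Layer $i$ runs an independent walk $X_1,\dots,X_{k_i}$ from its starting node. Let $P_{i,u}(b)$ be the probability that a walk of length $b$ in layer $i$ visits $u$. The expected reward is

$$
r(\boldsymbol k)=\sum_{u}\sigma_u\Big(1-\prod_i\big(1-P_{i,u}(k_i)\big)\Big).
$$

Our upper bound also holds when $\mathcal F$ is restricted by per-layer caps.

**Online Setting.** The learner knows $m,B,E,T$ and whether the layers are directed. In each round it chooses an allocation, then sees the trajectories and the weights of the visited nodes. Its regret is

$$
\mathrm{Reg}(T)=T\max_{\boldsymbol k}r(\boldsymbol k)-\mathbb E\sum_{t\le T}r(\boldsymbol k_t).
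$$

This is the regret of Liu et al. (2021) with an exact offline oracle, and it is the quantity their experiments report. We place no restriction on running time.

## 3 Reduction to Coverage Vectors

For a path $X$ with node set $R$, define its *coverage vector*

$$
Z(X)=\Big(\sum_{u\in R}\sigma_u,\ \sqrt B\,\mathbf 1_R\Big)\in\mathbb R\times\mathbb R^{\mathcal V}.
$$

A set of $j\le B$ nodes gives a vector of squared Euclidean norm at most $2Bj$. Let $z_i(b)=(A_i(b),\sqrt B\,P_{i,\cdot}(b))$ be the mean of $Z$ for a walk of length $b$ in layer $i$. Put $\psi(p)=\sum_ip_i-1+\prod_i(1-p_i)$.

**Lemma 1.** *Let $\boldsymbol k\in\mathcal F$, and let $\hat z_i=(\hat A_i,\sqrt B\hat P_i)$ satisfy $\hat P_i\in[0,1]^{\mathcal V}$ and $\|\hat P_i\|_1\le k_i$. Define*

$$
\hat r(\boldsymbol k)=\sum_i\hat A_i-\sum_u\sigma_u\psi(\hat P_{1,u},\dots,\hat P_{m,u}).
$$

*Then $|\hat r(\boldsymbol k)-r(\boldsymbol k)|\le\sqrt2\sum_i\|\hat z_i-z_i(k_i)\|$.*

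Euclidean projection enforces the constraints on $\hat P_i$. It does not increase the error, and it leaves zero coordinates at zero. Since $\psi(0)=0$, estimates supported on observed nodes require only observed weights.

### 3.1 Properties of the walk on an undirected layer

Consider a connected undirected graph with $e$ edges, and let $1\le b\le B$. The first lemma limits how often one walk can cross an edge.

**Lemma 2.** *Let $\gamma=3\sqrt b+b/e$. From any start, the number of crossings of a given oriented edge in $b$ transitions has mean at most $\gamma$. For every integer $L\ge1$, it is at least $3L\gamma$ with probability at most $2^{-L}$.*

The second lemma limits the influence of one transition. For a function $f$ of the walk $X_1,\dots,X_b$, write

$$
D_sf=\mathbb E[f\mid X_{\le s+1}]-\mathbb E[f\mid X_{\le s}].
$$

**Lemma 3.** *There is a function $w\ge0$ on the nodes such that, for every $1\le s<b$,*

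$$
\mathbb E\big[\|D_sZ\|^2\mid X_{\le s}\big]\le w(X_s),\qquad\text{and}\qquad\sum_xd_xw(x)\le16Be\ln(e+1).
$$

Together the lemmas produce the quantity $Be\gamma\le4B^{3/2}E=4\Lambda^2$, which is the source of the exponent $3/4$ in the upper bound.

## 4 Lower Bounds for MuLaNE

**Theorem 1.** *There are absolute constants $c,C_0>0$ such that the following holds in both the undirected and the directed setting. If $B\ge C_0$, $E\ge C_0B$ and $T\ge m(\Lambda/B)^2$, then every algorithm has*

$$
\mathrm{Reg}(T)\ge c\,m\Lambda
$$

*on some non-overlapping network with node weights in $\{0,1\}$.*

Each layer is drawn from a family $G_\theta$ indexed by $\theta\in\{0,1\}^M$.

**Undirected layers.** Set $\varepsilon=1/200$ and

$$
W=\lfloor E/4\rfloor,\qquad \ell=\lfloor\varepsilon\sqrt B\rfloor,\qquad M=8\big\lfloor\varepsilon^2W/(8\sqrt B)\big\rfloor.
$$

A *flower* consists of a hub, $W$ leaves attached to the hub, and $M$ cycles of length $\ell$ that meet only at the hub. We call the cycles *petals*. Take two copies of the flower, called sheets 0 and 1. In each petal $a$, mark the edge $xy$ between positions $\lfloor\ell/2\rfloor$ and $\lfloor\ell/2\rfloor+1$. If $\theta_a=1$, replace its copies $x_0y_0,\ x_1y_1$ by $x_0y_1,\ x_1y_0$.

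The walk starts at the hub of sheet 0. The leaves of sheet 1 have weight one, and all other nodes have weight zero.

**Directed layers.** Set $M=8\lfloor E/32\rfloor$. The walk starts along a directed path of $\lfloor B/2\rfloor$ nodes, the last of which points to $M$ gates. Gate $a$ has one outgoing edge. It leads to a directed cycle of $B$ weight-one nodes if $\theta_a=1$, and to a two-cycle otherwise. All nodes outside the long cycle have weight zero.

**Remark 1.** In both families the reward depends on the fraction of ones in $\theta$, and a round reveals $O(1)$ bits on average. Detecting an advantage of order $B/\sqrt M$ therefore takes about $M$ rounds per layer and costs $B\sqrt M$. A directed graph can hide a bit with two edges. The undirected construction uses about $\sqrt B$ edges per bit, because the walk must diffuse along a petal to read it.

**Remark 2.** The proof still applies if all degrees and weights are known in advance and each visit reveals the node's full list of outgoing neighbors.

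Theorem 1 does not grow with $T$, but some growth is necessary.

**Theorem 2.** *In both settings, if $B\ge C_0$, $E\ge C_0B$ and $T\ge m$, then every algorithm has $\mathrm{Reg}(T)\ge c\,mB\ln(T/m)$ on some non-overlapping network.*

## 5 Online Learning for Unweighted MuLaNE

### 5.1 Estimating One Layer

**Theorem 3.** *Let $1\le b\le B$ and $0<\delta\le1/2$. From $t\ge0$ independent walks of length $b$ in one layer, one can compute an estimate $\hat z$, supported on observed nodes, such that with probability at least $1-\delta$,*

$$
\|\hat z-z(b)\|\le C\ln^4\!\big(E(t+2)\big)\,\ln(1/\delta)\,\frac{\Lambda}{t+1}.
$$

For directed layers, we compute exactly the contribution of the walks that stay among well-sampled nodes, and average the rest. This is too coarse for the undirected rate. When $t$ is well below $E$, almost every walk may meet a poorly sampled node. We therefore cut walks into blocks, reuse the observed blocks, and redraw the first step of each block.

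**Blocks.** Let $b\ge2$. Prepend a virtual node $X_0=\star$ whose only edge leads to the starting node. The transition at time $s$ is the move from $X_s$ to $X_{s+1}$.

The *scales* are the powers of two $h$ with $2h-1\le b$; let $J$ be their number. Each time $0\le s<b$ has a unique scale $h(s)$ with

$$
2h(s)-1\le b-s\le4h(s)-2.
$$

Suppose we have sets of known nodes $K_1\supseteq K_2\supseteq K_4\supseteq\cdots$, each containing $\star$. An *$h$-block* begins at a node of $K_h$. It ends at the next visit to $K_h$ or after $h$ transitions, whichever comes first. It *fails* if its last node is outside $K_h$.

To parse a walk, begin at time $0$ and take consecutive blocks, using an $h(s)$-block when the current time is $s$. Stop at time $b$ or at the end of the first failed block, and call this stopping time $\tau$. The parsing is well defined because $h(s)$ is non-increasing and the sets are nested. Put

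$$
Z^\tau=Z(X_1,\dots,X_\tau),\qquad Y=Z-Z^\tau.
$$

**Algorithm 1: Replay Estimator for an Undirected Layer**

1. Set $L=\lceil C\ln(E(t+2))\rceil$. Let $\hat e$ be the number of distinct edges in the first walk, and set $\Gamma=3L(3\sqrt b+b/\hat e)$.
2. From the other walks form a pilot batch, a correction batch, and one batch per scale. Each has size $n=\lfloor(t-1)/(J+2)\rfloor$. Set $n'=\lfloor n/8\rfloor$.
3. Let $K_h$ contain $\star$ and every node having an outgoing edge that the pilot batch crosses at least $16L\Gamma$ times at times $s\le b-h$.
4. For each scale $h$ and each observed edge $(x,y)$ with $x\in K_h$, form a stack $(h,x,y)$. It lists, in order, the $h$-blocks of batch $h$ that begin with $(x,y)$ at a time $s\le b-h$.
5. Perform $n'$ replays. Each replay rewinds all stacks and builds $n'$ stopped paths in succession. When a block begins at node $x$ and time $s$, draw a fresh uniform $y$ among the observed neighbors of $x$. Then append the next unread block of stack $(h(s),x,y)$.
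6. Return the mean coverage vector of these $n'^2$ paths, plus the mean of $Y$ over the correction batch.

If $n<8$ or a stack runs out, the algorithm returns $0$.

### 5.2 Online Algorithm

For a list $S$ of allocations, let $n_i^S(b)$ count the entries with $k_i\ge b$. Each such entry supplies one walk of length $b$ in layer $i$, by truncation.

**Lemma 4.** *Let $g=\lceil\log_2(2m(B+1))\rceil$. For every nonempty $\mathcal F'\subseteq\mathcal F$ and $n\ge1$, there is a list $S$ of $ng$ members of $\mathcal F'$ such that*

$$
\sum_i\frac1{1+n_i^S(k_i)}\le\frac{2m(1+\ln(n+1))}{n+1}\qquad\text{for all }\boldsymbol k\in\mathcal F'.
$$

**Algorithm 2: Phased Elimination for MuLaNE**

Set $\mathcal F_0=\mathcal F$. For $j=0,1,\dots$, until $T$ rounds have been played:

1. Play the list that Lemma 4 gives for $\mathcal F_j$ and $n=2^j$.
2. Estimate each $z_i(b)$ from this phase's walks by Theorem 3, with $\delta=1/(mBT^2)$. Set $\hat z_i(0)=0$.
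3. Project the estimates and compute $\hat r$ as in Lemma 1.
4. Set $\eta_j=C\,2^{-j}m\Lambda\ln^6(mET)$. Let $\mathcal F_{j+1}$ contain the members of $\mathcal F_j$ with $\hat r(\boldsymbol k)\ge\max_{\mathcal F_j}\hat r-2\eta_j$.

**Regret Analysis.** In phase $j$ the length is proportional to $2^j$ and the error to $2^{-j}$, so all phases have the same regret bound.

**Theorem 4.** *For every $T$ and every network of Section 2, with arbitrary overlap, Algorithm 2 has*

$$
\mathrm{Reg}(T)\le C\,m\Lambda\ln^8(mET).
$$

**Remark.** Theorems 1 and 4 establish Table 1. In particular, overlap changes the minimax regret by at most logarithmic factors. We have not optimized the power of the logarithm.

## 6 Conclusions and Future Work

On unweighted networks with fixed starts, the cost of learning a budget allocation is $mB^{3/4}\sqrt E$ for undirected layers and $mB\sqrt E$ for directed ones, up to logarithmic factors. No reward gap is needed for the upper bounds, and none of the polynomial factors can be improved.

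Algorithm 2 searches over allocations and designs exhaustively. It remains open whether a polynomial-time algorithm attains the same rates for $(1-1/e)$-approximate regret. We also leave open the rates for stationary starts and for budgets larger than the layers.

# Supplementary Material

Section A proves the lemmas of Section 3, and Section B proves the lower bounds. Section C analyzes the estimators, and Section D analyzes the online algorithm.

## A Proofs for Coverage Vectors and Random Walks

**Proof of Lemma 1.** With the true vectors in place of the estimates, the formula for $\hat r$ equals $r(\boldsymbol k)$. Replace the true vectors by the estimates one layer at a time.

The function $\psi$ is affine in $p_i$, with slope $y_u=1-\prod_{j\ne i}(1-p_{j,u})$ at node $u$. We have $0\le y_u\le1$ and $\sum_uy_u\le\sum_jk_j\le B$, so $\|y\|_2\le\sqrt B$. Replacing layer $i$ therefore changes the value by at most

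$$
|\hat A_i-A_i(k_i)|+\sqrt B\,\|\hat P_i-P_{i,\cdot}(k_i)\|_2\le\sqrt2\,\|\hat z_i-z_i(k_i)\|.\qquad\square
$$

**Proof of Lemma 2.** Let $x$ be the tail of the edge, and put $g(v)=\sum_{j=0}^{b-1}P^j(x,v)/d_v$. By the strong Markov property at the first visit to $x$, the mean number of crossings is at most $g(x)$. Direct computation gives

$$
\sum_vd_vg(v)=b,\qquad \sum_{v'\sim v}\big(g(v)-g(v')\big)=\mathbf 1\{v=x\}-P^b(x,v).
$$

Take an edge $uu'$ with $g(u)>g(u')$, and sum the second identity over $\{v:g(v)\ge g(u)\}$. Internal edges cancel, every boundary term is positive, and the total is at most one. Hence $g$ changes by at most one across any edge.

Choose a connected subgraph containing $x$ with $j=\min\{e,\lceil\sqrt b\rceil\}$ edges. Its nodes have total degree at least $2j$, and $g\ge g(x)-j$ on them. Thus $2j(g(x)-j)\le b$, which gives $g(x)\le j+b/(2j)\le\gamma$.

By Markov's inequality, from any start there are at least $\lceil2\gamma\rceil$ crossings with probability at most $1/2$. Apply the strong Markov property $L$ times and use $\lceil2\gamma\rceil\le3\gamma$. $\square$

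**Proof of Lemma 3.** Fix the history up to time $s$, with $X_s=x$, and put $q=b-s$. Let $p_u(y)$ be the probability that a walk of $q$ nodes from $y$ visits $u$. Put $\bar p_u=\sum_yP(x,y)p_u(y)$.

Let $\beta_j(u)\in[0,1]$ be the probability that a walk from $u$ does not return within $q-1-j$ transitions. Decomposing at the last visit to $u$ gives

$$
p_u(y)=\sum_{j=0}^{q-1}\beta_j(u)P^j(y,u),\qquad \bar p_u=\sum_{j=0}^{q-1}\beta_j(u)P^{j+1}(x,u).
$$

Define

$$
Q_u(y)=\sum_{j=0}^{B-1}\Big(\sqrt{P^j(y,u)}-\sqrt{P^{j+1}(x,u)}\Big)^2.
$$

Factor each difference of probabilities as a difference of squares and apply Cauchy–Schwarz:

$$
(p_u(y)-\bar p_u)^2\le2\,(p_u(y)+\bar p_u)\,Q_u(y).\tag{1}
$$

If $X_{s+1}=y$, then

$$
\|D_sZ\|^2\le\Big(\sum_u|p_u(y)-\bar p_u|\Big)^2+B\sum_u(p_u(y)-\bar p_u)^2.
$$

Each of the two terms is at most $4B\sum_uQ_u(y)$. For the first, use (1), Cauchy–Schwarz and $\sum_u(p_u(y)+\bar p_u)\le2B$. For the second, use (1) and $p_u(y)+\bar p_u\le2$.

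Probability vectors satisfy $\sum_u(\sqrt{\mu_u}-\sqrt{\nu_u})^2\le\mathrm{KL}(\mu\|\nu)$. Writing $H$ for entropy, we may therefore take

$$
\begin{aligned}
w(x)&=8B\sum_{j=0}^{B-1}\sum_yP(x,y)\,\mathrm{KL}\big(P^j(y,\cdot)\,\|\,P^{j+1}(x,\cdot)\big)\\
&=8B\sum_{j=0}^{B-1}\Big[H\big(P^{j+1}(x,\cdot)\big)-\sum_yP(x,y)H\big(P^j(y,\cdot)\big)\Big].
\end{aligned}
$$

Since $\sum_xd_xP(x,y)=d_y$, the degree-weighted sum telescopes:

$$
\sum_xd_xw(x)=8B\sum_xd_xH\big(P^B(x,\cdot)\big)\le16Be\ln(e+1).\qquad\square
$$

## B Proofs of the Lower Bounds

### B.1 Properties of the Two Families

In both families, the list of outgoing neighbors of any node depends on at most one bit of $\theta$. A walk *probes* that bit when it visits such a node. We take $C_0$ large enough that $M\ge160$.

**Lemma 5.** *Each graph $G_\theta$ has at most $E$ edges, and both families have the following properties.*

*(a) For every $\theta$, a walk of length $b\le B$ probes at most $2b/B$ bits in expectation.*

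*(b) Take $m$ disjoint layers. Suppose the fraction of ones is $1/4+\alpha$ in layer $i$ and $1/4$ in the others, where $0<\alpha\le1/8$. Then every allocation with $k_i\le B/2$ is suboptimal by at least $c\alpha B$.*

**Proof.** *Directed family.* There are at most $3B/2+2M+2\le E$ edges. A walk probes one bit if $b>B/2$, and none otherwise. If the fraction of ones is $p$, its mean reward is $p\,(b-\lfloor B/2\rfloor-1)_+$. At most one layer can earn a positive reward, so the gap in (b) is at least $\alpha(B/2-1)$.

*Undirected family.* Put $d=W+2M$ and $\rho=2M/(d\ell)$. For large $C_0$, the definitions give

$$
\ell\ge4,\qquad \ell^2\le\varepsilon^2B,\qquad M\ell\le\varepsilon^3W,\qquad B\le\varepsilon W,\qquad \varepsilon/2\le\rho B\le4\varepsilon.
$$

There are $2(W+M\ell)\le E$ edges.

Forgetting the sheet turns the walk into a simple random walk on one flower, whatever $\theta$ is. Its excursions from the hub are i.i.d. and take at least two transitions each. So a walk of length $b$ begins at most $b/2$ of them.

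An excursion enters a petal with probability $2M/d$. By gambler's ruin, a petal excursion has mean duration $\ell$ and goes all the way around with probability $1/\ell$. Call such an excursion a *traversal*. Each excursion is a traversal with probability $\rho$, and a traversal has mean duration at most $\ell^2$.

The endpoints of a marked edge are at distance at least $\ell/4$ from the hub. A petal excursion therefore probes its bit with probability at most $4/\ell$. The mean number of probes is at most $2\rho b\le2b/B$, which proves (a).

For (b), let $p\le1/2$ be the fraction of ones. Condition on the projected walk, except for the identities of the petals it uses. These identities remain independent and uniform. The sheet at the hub changes exactly when a petal with $\theta_a=1$ is traversed. Hence each traversal changes the sheet independently with probability $p$.

Consider a leaf $v$ that the projected walk visits by time $b$. Let $n_1,\dots,n_q$ count the traversals before its first visit and between its successive visits up to time $b$. Put $N_v=\sum_jn_j$. The conditional probability of visiting the weight-one copy of $v$ is

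$$
1-\prod_{j=1}^q\frac{1+(1-2p)^{n_j}}2.
$$

This vanishes at $p=0$. Its derivative in $p$ lies in $[0,N_v]$, and equals one if $N_v=1$. So the mean reward is a polynomial $f_p(b)$ in $p$, with $f_0(b)=0$ and

$$
\mathbb E\,\#\{v:N_v=1\}\le\partial_pf_p(b)\le\mathbb E\sum_vN_v.
$$

We claim that for $0\le p\le1/2$,

$$
0\le\partial_pf_p(b)\le\frac{\rho b^2}8\quad(b\le B),\qquad \partial_pf_p(b)\ge0.9\,\frac{\rho b^2}8\quad(B/2\le b\le B).\tag{2}
$$

For the upper bound, $\sum_vN_v$ is at most the number of pairs $j<j'\le b/2$ in which excursion $j$ is a traversal. This number has mean at most $\rho b^2/8$.

For the lower bound, put $I=\lfloor(1-\varepsilon)b/2\rfloor$. Fix $j<j'\le I$ and condition on excursion $j$ being a traversal. Consider four bad events.

- Excursion $j'$ enters a petal. This has probability $2M/d\le\varepsilon$.
- Another of the first $\lfloor B/2\rfloor$ excursions is a traversal. This has probability at most $\rho B/2\le2\varepsilon$.
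- Another of those excursions visits the same leaf as $j'$. This has probability at most $B/(2d)\le\varepsilon$.
- The petal excursions among the first $I$ last more than $\varepsilon b$ in total. Their mean total duration is at most $\ell^2+BM\ell/d\le2\varepsilon^2B$, so this has probability at most $4\varepsilon$.

If none occurs, excursion $j'$ reaches a leaf $v$ by time $b$, and $N_v=1$. Each leaf arises from at most one pair $(j,j')$. Thus $\partial_pf_p(b)\ge(1-8\varepsilon)\rho\binom I2$, which gives (2) for large $C_0$.

Now let $r_0$ be the optimal reward when every layer has fraction $1/4$. Let $b^*$ be the largest coordinate of an allocation attaining it. Integrating (2) over $p\in[0,1/4]$ gives

$$
0.9\,\frac{\rho B^2}{32}\le r_0\le\frac{\rho\,b^*B}{32},
$$

so $b^*\ge0.9B$. By symmetry we may assign $b^*$ to layer $i$.

Raise the fraction in layer $i$ by $\alpha$. By (2), this allocation now earns at least $r_0+0.9^3\alpha\rho B^2/8$. An allocation with $k_i\le B/2$ earns at most $r_0+0.25\,\alpha\rho B^2/8$. Since $\rho B\ge\varepsilon/2$, the difference is at least $c\alpha B$. $\square$

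### B.2 Proof of Theorem 1

In both families, $c(\Lambda/B)^2\le M\le(\Lambda/B)^2$. Put $T_0=\lfloor mM/160\rfloor\le T$ and $\Delta=\lfloor\sqrt M/10\rfloor$.

Under $\mathbb P_0$, the layers have independent, uniformly random bit vectors with $M/4$ ones. Under $\mathbb P_i$, layer $i$ instead has $M/4+\Delta$ ones.

Within the first $T_0$ rounds, let $U_i$ be the fraction of rounds with $k_i>B/2$. Let $N_i$ be the number of distinct bits probed in layer $i$ during those rounds. We have $\sum_iU_i\le1$, and Lemma 5(a) gives $\sum_i\mathbb E_0N_i\le2T_0$. So some $i$ satisfies

$$
\mathbb E_0U_i+\mathbb P_0(N_i>M/8)\le\frac1m\Big(1+\frac{16T_0}M\Big)\le0.6.
$$

Generate the bits of layer $i$ when they are first probed, by drawing without replacement from an urn of $M$ bits. The variable

$$
V=\max\big\{U_i,\ \mathbf 1\{N_i>M/8\}\big\}\in[0,1]
$$

is a function of the first $M/8$ draws and of independent randomness whose law is the same under $\mathbb P_0$ and $\mathbb P_i$.

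During these draws, the conditional probabilities $q$ and $q'$ of drawing a one under $\mathbb P_0$ and $\mathbb P_i$ satisfy $|q-q'|\le8\Delta/(7M)$ and $1/8\le q'\le3/7$. Each draw contributes at most

$$
\frac{(q-q')^2}{q'(1-q')}\le\frac{12\Delta^2}{M^2}
$$

to the KL divergence. The total is at most $0.015$, so by Pinsker's inequality the total variation distance is below $0.1$. Hence

$$
\mathbb E_iU_i\le\mathbb E_iV\le\mathbb E_0V+0.1\le0.7.
$$

By Lemma 5(b), the regret averaged over $\mathbb P_i$ is at least

$$
0.3\,T_0\cdot cB\Delta/M=\Omega(mB\sqrt M)=\Omega(m\Lambda).
$$

Some network in the support of $\mathbb P_i$ has at least this regret. $\square$

### B.3 Proof of Theorem 2

In the null network, every layer is a star with $B$ leaves, and the walk starts at its center. The leaves of layer 1 have a constant weight $c_1$, and all other nodes have weight zero. In alternative $i\ge2$, one extra edge joins the center of layer $i$ to the center of a new star with $B$ weight-one leaves. These graphs have at most $E$ edges even when each edge is counted in both directions.

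In alternative $i$, giving the whole budget to layer $i$ earns at least $c_2B$ for an absolute $c_2>0$. Indeed, with constant probability the walk takes the extra edge within $\lfloor B/8\rfloor$ departures from the center, and then samples $\lfloor B/8\rfloor$ uniform new leaves before returning. Set $c_1=c_2/2$. Then every allocation with $k_i\le c_2B/4$ loses at least $c_2B/2$ in alternative $i$.

Let $Q_i$ be the sum of $\lfloor k_i/2\rfloor$ over all rounds. In the null network this counts departures from the center of layer $i$. Each of the first $\lfloor B/2\rfloor$ departures in layer 1 adds at least $c_1/2$ to the mean reward. So the null regret is at least $(c_1/2)\sum_{i\ge2}\mathbb E_0Q_i$.

Suppose the worst-case regret is $xmB$. By averaging and Markov's inequality, some $i\ge2$ has $\mathbb P_0(Q_i\le CxB)\ge1/2$. Passing to alternative $i$ multiplies the probability of each null history by $(B/(B+1))^{Q_i}$. The same event therefore has probability at least $e^{-Cx}/2$ in alternative $i$.

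On this event only $O(x)$ rounds have $k_i>c_2B/4$. Hence

$$
xmB\ge cB\,e^{-Cx}(T-Cx).
$$

It follows that $T/m\le C'xe^{Cx}\le e^{(C+C')x}$, so $x=\Omega(\ln(T/m))$. $\square$

## C Analysis of the Estimators

We first obtain error $O(L^4\Lambda/(t+1))$ with probability at least $3/4$, where $L=\lceil C\ln(E(t+2))\rceil$. If $t=O(L)$, returning $0$ suffices, because $\|z(b)\|\le\sqrt2B\le\sqrt2\Lambda$. If $b=1$, a single walk gives $z(b)$ exactly. We exclude these cases below.

**Fact 1 (Chernoff bounds).** *Let $S$ be a sum of independent $[0,1]$-valued variables, with $\mathbb ES=\mu$. Then $\Pr(S\le\mu/2)\le e^{-\mu/8}$, and $\Pr(S\ge2a)\le e^{-a/3}$ for every $a\ge\mu$.*

### C.1 Directed Layers

Use two batches of $n=\lfloor t/2\rfloor$ walks. Let $a_x$ be the probability that $x\in\{X_1,\dots,X_{b-1}\}$. For each edge $(x,y)$, count the first-batch walks whose first departure from $x$ uses that edge. This count is binomial with mean $na_x/d_x$.

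Let $K$ be the set of nodes with an outgoing edge of count at least $2L$. By Fact 1 and a union bound, the following hold with probability at least $7/8$.

- Every $x\in K$ has $na_x/d_x>L$, and all its outgoing edges have been seen.
- Every $x\notin K$ has $na_x/d_x<4L$.

Fix such a first batch. Let $\mathcal G$ be the event that $X_1,\dots,X_{b-1}$ all lie in $K$. We know every path in $\mathcal G$, its probability and its weights, so we can compute $\mathbb E[Z\mathbf 1_{\mathcal G}]$ exactly. Moreover,

$$
\Pr(\mathcal G^c)\le\sum_{x\notin K}a_x\le4LE/n.
$$

Add the second-batch mean of $Z\mathbf 1_{\mathcal G^c}$. The result is unbiased, with mean squared error at most $8LB^2E/n^2$. Markov's inequality completes this case.

### C.2 Undirected Layers

We analyze Algorithm 1 on the component of the starting node. It has $e\le E$ edges, and we take $\gamma$ from Lemma 2. Note that $J=O(L)$ and $Be\gamma\le4\Lambda^2$.

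Call an event *negligible* if it has probability $O(t\exp(-L/16))$. We will exclude $O(EJt)$ negligible events. Their union has probability at most $1/8$ when the constant in $L$ is large enough.

**Step 1: concentration of edge counts.** Since $\hat e\le e$, we always have $\Gamma\ge3L\gamma$. By Lemma 2, outside negligible events the first walk crosses each oriented edge at most $3L\gamma$ times. Then $b-1\le6L\gamma\hat e$, and so

$$
3L\gamma\le\Gamma\le39L^2\gamma.
$$

Fix such a first walk. Let $S$ count the crossings of one oriented edge, at a fixed set of times, by at most $t$ further independent walks. Put $\mu=\mathbb ES$. The following events are negligible:

$$
\{S\ge2a\}\ \text{ for a fixed }a\ge\max\{\mu,L\Gamma\},\qquad\quad \{S\le\mu/4\}\ \text{ if }\mu\ge L\Gamma.\tag{3}
$$

To see this, truncate each walk's count at $\Gamma$. By Lemma 2, this changes $S$ with probability at most $t2^{-L}$ and lowers its mean by at most $tb2^{-L}\le1$. Divide the truncated counts by $\Gamma$ and apply Fact 1.

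**Step 2: the known sets.** Put

$$
\nu_h(x)=\sum_{s=1}^{b-h}\Pr(X_s=x),\qquad \mu_h(x)=n\nu_h(x)/d_x.
$$

Each edge out of $x$ has mean pilot count $\mu_h(x)$ at scale $h$. By (3), outside negligible events:

- Every real node $x\in K_h$ has $\mu_h(x)>8L\Gamma$, and all its edges have been seen.
- Every $x\notin K_h$ has $\mu_h(x)<64L\Gamma$.

Fix such a pilot batch. With $\kappa=64L\Gamma/n=O(L^3\gamma/n)$, the second property reads

$$
\nu_h(x)\le\kappa d_x\qquad(x\notin K_h).\tag{4}
$$

**Step 3: the correction term.** Let $U_h$ count the times $1\le s\le b-h$ with $X_s\notin K_h$. By (4), $\mathbb EU_h\le2e\kappa$.

In the parsing, an $h$-block begins at a time $s\le b-2h+1$, so all its transitions occur at times at most $b-h$. Call a transition *inner* if it belongs to a parsed block and is not that block's first transition. Every inner transition of an $h$-block leaves a node outside $K_h$, and is therefore counted by $U_h$.

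Suppose an $h$-block fails and $\tau<b$. Then $b-\tau\le3h$, and the block has $h-1$ inner transitions. If $h=1$, the time $\tau$ itself is counted by $U_1$. In all cases $U_h\ge h/2$. Hence $b-\tau\le6\sum_hU_h$.

The vector $Y$ is the coverage vector of a set of at most $b-\tau$ nodes. Therefore

$$
\mathbb E\|Y\|^2\le2B\,\mathbb E(b-\tau)\le24JBe\kappa.\tag{5}
$$

**Step 4: the inner transitions.** Since $D_sZ^\tau=0$ for $s\ge\tau$, we can write

$$
Z^\tau-\mathbb EZ^\tau=S_{\rm first}+S_{\rm inner}.
$$

Here the two terms sum $D_sZ^\tau$ over the first transitions of blocks and over the inner transitions, respectively. Both are functions of the stopped path. The type of transition $s$ is determined by $X_{\le s}$, so both are martingale sums with mean zero. In particular,

$$
\mathbb E\|S_{\rm first}\|^2\le\mathbb E\|Z^\tau\|^2\le2B^2.
$$

Use $D_sZ^\tau=D_sZ-D_sY$, the orthogonality of martingale increments, Lemma 3, and inequalities (4) and (5):

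$$
\begin{aligned}
\mathbb E\|S_{\rm inner}\|^2&\le2\sum_h\sum_{x\notin K_h}\nu_h(x)w(x)+2\,\mathbb E\|Y\|^2\\
&\le32JBe\kappa\ln(e+1)+48JBe\kappa=O(L^5\Lambda^2/n).
\end{aligned}\tag{6}
$$

**Step 5: infinite stacks.** For each $(h,x,y)$, draw an independent infinite i.i.d. sequence of $h$-blocks that begin with $(x,y)$. We may generate batch $h$ from these sequences. Whenever a walk is at $x\in K_h$ at a time $s\le b-h$, draw a uniform neighbor $y$ and read the next block of sequence $(h,x,y)$. Draw all other transitions directly.

A block has no interior visit to $K_h$, and it fits within the remaining time. By the Markov property, this procedure gives the batch its correct law. The algorithm's stacks are thus initial segments of the infinite sequences.

Run the replays on the infinite sequences. No entry is read twice within a replay, so the $n'$ paths of one replay are i.i.d. copies of $(X_1,\dots,X_\tau)$.

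Let $x\in K_h$ be a real node. By (3), outside a negligible event the finite stack $(h,x,y)$ has more than $\mu_h(x)/4$ entries. One replay reads at most as many entries as its paths have crossings of $(x,y)$ at times $s\le b-h$. Extend these paths to full independent walks. The number of such crossings then has mean at most $\mu_h(x)/8$.

Apply (3) with $a=\mu_h(x)/8\ge L\Gamma$. Outside a negligible event, the replay reads fewer than $\mu_h(x)/4$ entries. The stack for the virtual edge has $n\ge n'$ entries. So outside negligible events no stack runs out, and the algorithm agrees with its infinite-stack version.

**Step 6: the error.** We bound the mean squared error of the infinite-stack version, without conditioning on the events of Step 5. The error is the sum of three averages.

- *First transitions.* Each increment $D_sZ^\tau$ at the start of a block has mean zero given all the stacks and all earlier draws, because the neighbor is drawn afresh. These increments are therefore orthogonal across all $n'^2$ paths. The average of $S_{\rm first}$ has second moment at most $2B^2/n'^2$.
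- *Inner transitions.* Within one replay the paths are i.i.d., so the average of $S_{\rm inner}$ has second moment $\mathbb E\|S_{\rm inner}\|^2/n'$. By convexity, averaging over the replays does not increase this.
- *Correction.* The average of $Y-\mathbb EY$ has second moment at most $\mathbb E\|Y\|^2/n$.

By (5) and (6), the mean squared error is $O(L^5\Lambda^2/n^2)=O(L^7\Lambda^2/t^2)$. By Markov's inequality, the error is $O(L^4\Lambda/(t+1))$ with probability at least $7/8$. After excluding the negligible events, Algorithm 1 has this error with probability at least $3/4$.

### C.3 Proof of Theorem 3

We amplify the success probability by the method of Nemirovski and Yudin (1983). Split the walks into $q=\lceil8\ln(1/\delta)\rceil$ groups of size $\lfloor t/q\rfloor$, and compute one estimate from each group. Each estimate is within $\eta=O(qL^4\Lambda/(t+1))$ of $z(b)$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this close with probability at least $1-\delta$.

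Return the estimate that minimizes the radius of a ball, centered at that estimate, containing more than half of the estimates. On the above event this radius is at most $2\eta$, and the ball contains an estimate within $\eta$ of $z(b)$. The returned estimate therefore has error at most $3\eta$. $\square$

## D Analysis of the Online Algorithm

**Proof of Lemma 4.** Let $\nu$ be any distribution on $\mathcal F'$. Draw $\boldsymbol k$ and the $n$ entries of a list $S'$ independently from $\nu$. Rank the $n+1$ draws by decreasing $i$-th coordinate, breaking ties at random. The rank of $\boldsymbol k$ is uniform, and it is at most $1+n_i^{S'}(k_i)$. Hence

$$
\mathbb E\sum_i\frac1{1+n_i^{S'}(k_i)}\le\frac{m(1+\ln(n+1))}{n+1}.
$$

By the minimax theorem for finite games, some distribution on lists $S'$ satisfies this bound for every fixed $\boldsymbol k\in\mathcal F'$.

Draw $g$ independent lists from that distribution. Fix a pair $(i,b)$. By Markov's inequality, the probability that $1/(1+n_i^{S'}(b))$ exceeds twice its mean in all $g$ lists is at most $2^{-g}$. There are $m(B+1)$ pairs, so with positive probability this happens for none of them. Concatenating the lists only increases the counts, and gives the required $S$. $\square$

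**Proof of Theorem 4.** Put $L=\ln(mET)$. The list played in a phase is fixed before the phase begins. So the truncated walks used to estimate $z_i(b)$ are i.i.d. given the past, and Theorem 3 applies. At most $mBT$ estimates are formed, so all meet their bounds with probability at least $1-1/T$. The complementary event contributes at most $B$ to the regret.

On the good event, Lemma 1, Theorem 3 and Lemma 4 show that after phase $j$, every $\boldsymbol k\in\mathcal F_j$ satisfies

$$
|\hat r(\boldsymbol k)-r(\boldsymbol k)|\le O(L^5\Lambda)\sum_i\frac1{1+n_i^S(k_i)}\le\eta_j.
$$

An optimal allocation is therefore never removed, and every member of $\mathcal F_{j+1}$ is suboptimal by at most $4\eta_j$.

Phase $j+1$ has at most $2^{j+1}g$ rounds, with $g=O(L)$, so it costs $O(L^7m\Lambda)$. Phase $0$ costs at most $gB$. There are $O(L)$ phases, which gives the stated bound. $\square$
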